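# The Minimal Sensing Range of Intrinsic Formation Control for Reduced Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the intrinsic formation scheme of Zhang, He, Hong and Hu, neighboring agents on the unit sphere repel each other with a common gain $h(\theta)$, and the inter-agent graph selects the formation. This paper determines how short the links of a locally exponentially stable formation can be, for every smooth, positive and nonincreasing gain. Over all numbers of agents, all undirected graphs and all formations, the infimum of the longest link is the angle at which $h(\theta)\sin^2\theta\,(1-\cos\theta)$ first starts to decrease. Over directed graphs, where the formation may rotate rigidly, it is the angle at which $h(\theta)\sin^2\theta$ first starts to decrease. For the gain $\exp(2\cos\theta)$ used by those authors, these angles are about $73.69^\circ$ and $51.83^\circ$. Both bounds are approached by unweighted graphs with many agents at distinct positions. For the same gain, the minimal range of each Platonic solid over undirected graphs is also determined.

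*Key words:* Attitude control; distributed control; formation control; sensing range; fundamental limitations.

## 1 Introduction

A distributed controller can only use the measurements that the agents are able to take. When the state of an agent is a pointing direction, or reduced attitude, this often restricts the angle between neighbors. Two cameras that infer their relative orientation from a shared scene, for example, need overlapping fields of view. It is therefore useful to know the smallest angular range with which a coordination scheme can work.

Intrinsic formation control is a scheme in which no formation error enters the control law. Neighbors repel each other, and the pattern results from the graph and the geometry of $\mathcal S^2$. Song et al. [15] obtained antipodal and cyclic formations in this way, and Zhang et al. [18] obtained stationary and rotating tetrahedra. Zhang, He, Hong and Hu [17] then stabilized all five Platonic solids with the single gain $\exp(2\cos\theta)$. These designs use long links. The octahedron and the icosahedron in [17] use complete graphs, so agents pointing in opposite directions must sense each other.

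One may hope to shorten the links by changing the graph, dropping the symmetry assumed in [17], adding agents, or accepting another formation. This paper finds the exact limit of all these changes for positive nonincreasing gains. The contributions are as follows.

1. Two lower bounds are proved for the longest link of a locally exponentially stable formation, one for undirected and one for directed graphs. They depend only on the gain.
2. Both bounds are shown to be sharp. The examples are unweighted, their agents occupy distinct points, and all their links have nearly the same length. The directed bound is always strictly smaller than the undirected one.
3. For the gain of [17], the minimal range of each Platonic solid is found among all undirected graphs on its vertices. The cube is the only one that needs antipodal links.

To our knowledge, no range bound valid for all graphs was previously known for this scheme. The closest argument is that of Markdahl, Thunberg and Gonçalves [12], who average the Hessian over a family of test fields to exclude stable non-consensus equilibria of attracting agents; see also [6]. Their fields give no obstruction for the repulsive gains considered here, so we use fields that twist the sphere. In the flat limit our undirected condition becomes the classical positivity of the shear modulus of a compressed material; see [19,20]. The directed bound is a divergence argument in the spirit of Earnshaw's theorem. Differences between directed and undirected sensing have also been studied for consensus on spheres [14] and for distance-based formations [16].

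Most of the work lies in the matching constructions. They give local stability, and we do not estimate the number of agents they use.

## 2 Notation and Preliminary

A graph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{1,\dots,N\}$ and no loops. Agent $i$ senses the agents in $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. Edges are called *links*. In an undirected graph, a link is an unordered pair and is counted once. A configuration is $\mathbf\Gamma=(\Gamma_1,\dots,\Gamma_N)\in(\mathcal S^2)^N$, and $T_x$ is the tangent plane of $\mathcal S^2$ at $x$.

### 2.1 Link Frames

Let $x,y\in\mathcal S^2$ have geodesic distance $\theta=\theta_{xy}$. We write $c=\cos\theta$ and $s=\sin\theta$. Choose a unit vector $e\in T_x$ with $y=cx+se$, and set
$$e'=ce-sx,\qquad \nu=x\times e .$$
The orthonormal bases $(e,\nu)$ of $T_x$ and $(e',\nu)$ of $T_y$ are the *link frames*. Velocities of $x$ and $y$ have coordinates $(p,q)$ and $(p',q')$ in these frames. For $0<\theta<\pi$ we have $\dot\theta=p'-p$.

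### 2.2 Infinitesimal Rigidity

A velocity $v\in\prod_iT_{\Gamma_i}$ is a *rotation* if $v_i=\zeta\times\Gamma_i$ for a common $\zeta\in\mathbb R^3$. It is a *flex* if $v_i^T\Gamma_j+\Gamma_i^Tv_j=0$ on every link. A graph is *rigid* at $\mathbf\Gamma$ if every flex is a rotation. A triangle with linearly independent vertices is rigid, and a rotation is determined by its values at two linearly independent points.

Call a finite set $X\subset\mathcal S^2$ *$\delta$-rich* if, for every open cap $U$ of radius $\delta$, no nonzero quadratic form vanishes on $X\cap U$. In particular $X\cap U$ spans $\mathbb R^3$. Such sets exist: take six generic points within $\delta/2$ of each point of a finite $\delta/2$-net. The next lemma uses the familiar rigidity of complete bipartite frameworks [2].

**Lemma 2.1.** *Let $0<\theta<\pi$ and let $X$ be $\delta$-rich. The graph joining all $x,y\in X$ with $|\theta_{xy}-\theta|<4\delta$ is rigid.*

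*Proof.* Let $v$ be a flex. Take open caps $U,U'$ of radius $2\delta$ with centers at distance $\theta$, and a basis $y_1,y_2,y_3$ of $\mathbb R^3$ in $X\cap U'$. Define a matrix $L$ by $y_k^TL=-v_{y_k}^T$. The flex equations give $v_x=Lx$ on $X\cap U$. Since $x^TLx=0$ there, $L$ is skew symmetric.

Thus $v$ is a rotation on every cap of radius $2\delta$. Two such caps with centers within $\delta$ share a cap of radius $\delta$, so their rotations agree. The claim follows since the sphere is connected. $\square$

## 3 Reduced Attitude Control

The protocol of [17] is $\omega_i=-\sum_{j\in\mathcal N_i}h(\theta_{ij})\,\Gamma_i\times\Gamma_j$. With the kinematics $\dot\Gamma_i=\omega_i\times\Gamma_i$, it gives
$$\dot\Gamma_i=\sum_{j\in\mathcal N_i}w_{ij}f(\Gamma_i,\Gamma_j),\qquad f(x,y)=-h(\theta_{xy})\big(y-(x^Ty)x\big),\tag{1}$$
with all $w_{ij}=1$. Other positive weights, symmetric if the graph is undirected, appear only as an intermediate step. A graph is unweighted unless stated otherwise.

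**Assumption 3.1.** The gain is $h(\theta)=\bar h(\cos\theta)$, where $\bar h\in C^2[-1,1]$, $\bar h>0$ and $\bar h'\ge0$.

This assumption is in force throughout. The repulsion has magnitude $F(\theta)=h(\theta)\sin\theta$. Define its *relative stiffness* by
$$a(\theta)=-\frac{F'(\theta)}{h(\theta)}=\frac{\bar h'(c)}{\bar h(c)}s^2-c\ \ge\ -c .\tag{2}$$

**Definition 3.2.** A *formation* is the orbit $\mathcal M$, under common rotations, of a configuration of $N\ge3$ distinct points. A graph *stabilizes* $\mathcal M$ if $\mathcal M$ is invariant and locally exponentially stable under (1). The *range* is then the length of the longest link on $\mathcal M$.

**Problem 1.** For a given gain, find the infimum of the range over all formations and all graphs that stabilize them.

The group $\mathcal{SO}(3)$ acts freely on non-collinear configurations, and (1) descends to the quotient, which we call the *shape space*. A graph stabilizes $\mathcal M$ exactly when its shape is an equilibrium with Hurwitz linearization [9, Corollary 4.3]. For a directed graph, the agents may rotate together within $\mathcal M$.

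In the link frames, the tangential part of the variation of $f(x,y)$ is
$$-h\big[a(p-p')\,e+(q'-cq)\,\nu\big].$$
Hence the covariant derivative $J$ of the vector field (1) is
$$(Jv)_i=\sum_{j\in\mathcal N_i}w_{ij}(B_{ij}v_j-D_{ij}v_i),\qquad D_{xy}=h\begin{pmatrix}a&0\\0&-c\end{pmatrix},\quad B_{xy}=h\begin{pmatrix}a&0\\0&-1\end{pmatrix}.\tag{3}$$
Here $D_{xy}$ acts on $T_x$, and $B_{xy}$ maps $T_y$ to $T_x$.

For an undirected graph, (1) is the negative gradient flow of $V=\sum_{\rm links}w_{ij}\int_{\theta_{ij}}^{\pi}F$. Since $V$ is constant on $\mathcal M$, an invariant formation consists of equilibria. The Hessian of $V$ is
$$Q(v)=-v^TJv=\sum_{\rm links}w_{ij}\,h\big[a(p'-p)^2-c(q^2+q'^2)+2qq'\big].\tag{4}$$
The formation is then stabilized if and only if $Q(v)>0$ for every $v$ that is not a rotation.

The answer to Problem 1 is given by the angles
$$\theta_u=\inf\{\theta:\ a(\theta)>1+2\cos\theta\},\qquad \theta_d=\inf\{\theta:\ a(\theta)>\cos\theta\},$$
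where $\theta$ ranges over $[0,\pi]$. From (2) and $a(0)=-1$,
$$0<\theta_d<\theta_u\le\arccos(-1/3)<2\pi/3 .$$

**Theorem 3.3.** *Under Assumption 3.1, the infimum of the range is $\theta_u$ for undirected graphs and $\theta_d$ for directed graphs. Neither infimum is attained. More precisely:*

*(a) If a graph stabilizes a formation, some link satisfies $a(\theta)>\cos\theta$. If the graph is undirected, some link satisfies $a(\theta)>1+2\cos\theta$.*

*(b) Let $0<\theta<2\pi/3$ and $a(\theta)>1+2\cos\theta$. For every $\varepsilon>0$, some undirected graph stabilizes a formation with all link lengths within $\varepsilon$ of $\theta$.*

*(c) Let $0<\theta<\pi$ and $a(\theta)>\cos\theta$. For every $\varepsilon>0$, some directed graph stabilizes a formation with all link lengths within $\varepsilon$ of $\theta$.*

Part (a) is proved in Section 4, and parts (b) and (c) in Section 5. The first two sentences follow from them, since both conditions on $\theta$ are open and fail at $\theta=0$.

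**Remark 3.4.** The description in the abstract follows from
$$(hs^2)'=hs(c-a),\qquad \big(hs^2(1-c)\big)'=hs(1-c)(1+2c-a).$$
For $h=\exp(\beta\cos\theta)$ with $\beta\ge0$, the numbers $\cos\theta_u$ and $\cos\theta_d$ are the unique roots in $(-1,1)$ of $\beta(1-c^2)=1+3c$ and $\beta(1-c^2)=2c$, respectively.

| Gain | $\theta_u$ | $\theta_d$ |
|---|---|---|
| $\beta=0$ | $\arccos(-1/3)\approx109.47^\circ$ | $90^\circ$ |
| $\beta=2$, as in [17] | $\arccos\frac{\sqrt{17}-3}{4}\approx73.69^\circ$ | $\arccos\frac{\sqrt5-1}{2}\approx51.83^\circ$ |
| $\beta\to\infty$ | $\sim2/\sqrt\beta$ | $\sim\sqrt{2/\beta}$ |

## 4 Lower Bounds on the Range

By (3), the divergence of the closed-loop field is
$$\operatorname{tr}J=-\sum_i\sum_{j\in\mathcal N_i}w_{ij}h(\theta_{ij})\big(a(\theta_{ij})-\cos\theta_{ij}\big).\tag{5}$$
For undirected graphs there is a second identity. Let $G$ be a $3\times3$ matrix of independent standard Gaussian variables and put $S=(G+G^T)/\sqrt2$. We call $v_i=\Gamma_i\times S\Gamma_i$ a *random twist*.

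**Lemma 4.1.** *For an undirected graph and any configuration, a random twist satisfies*
$$\mathbb E\,Q(v)=2\sum_{\rm links}w_{ij}h(\theta_{ij})(1-\cos\theta_{ij})\big(a(\theta_{ij})-1-2\cos\theta_{ij}\big).\tag{6}$$

*Proof.* For a pair $x,y$, the coordinates of the twist are
$$p=-\nu^TSx,\quad q=e^TSx,\quad p'=-\nu^TSy,\quad q'=e'^TSy .$$
For any four vectors,
$$\mathbb E[(u_1^TSu_2)(u_3^TSu_4)]=(u_1^Tu_3)(u_2^Tu_4)+(u_1^Tu_4)(u_2^Tu_3).$$
So the four coordinates have variance one, $\mathbb E\,pp'=c$, and $\mathbb E\,qq'=2c^2-1$. The bracket in (4) therefore has mean
$$2a(1-c)-2c+2(2c^2-1)=2(1-c)(a-1-2c).\qquad\square$$

*Proof of Theorem 3.3(a).* Fix $\mathbf\Gamma^*\in\mathcal M$. By invariance, the velocity at $\mathbf\Gamma^*$ is a rotation, with angular velocity $\Omega$. Subtract the field $(\Omega\times\Gamma_i)_i$ from (1). This changes neither the divergence nor the shape dynamics, and it makes $\mathbf\Gamma^*$ an equilibrium.

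The new Jacobian acts on rotations by $\zeta\mapsto\zeta\times\Omega$, which has trace zero. So (5) equals the trace of the linearization in shape space. This trace is negative, and hence some link has $a>\cos\theta$.

Now let the graph be undirected. Some two agents have distance in $(0,\pi)$, and for them a random twist has $\mathbb E\,\dot\theta^2=2(1-c)>0$. With positive probability the twist is therefore not a rotation. Thus $\mathbb E\,Q(v)>0$, and some term of (6) is positive. $\square$

For exponential gains, the obstruction applies to almost every trajectory.

**Proposition 4.2.** *Let $h=\exp(\beta\cos\theta)$ with $\beta\ge0$, and let the graph have at least one link. Denote by $\rho(t)$ the length of the longest link at time $t$. For almost every initial state, $\limsup_{t\to\infty}\rho(t)\ge\theta_d$. If the graph is undirected, then $\lim_{t\to\infty}\rho(t)\ge\theta_u$ for almost every initial state.*

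*Proof.* By Remark 3.4, $a<\cos\theta$ on $[0,\theta_d)$ and $a<1+2\cos\theta$ on $[0,\theta_u)$.

For integers $k,m\ge1$, consider the initial states for which $\rho(t)\le\theta_d-1/k$ for all $t\ge m$. Along their trajectories, (5) is bounded below by a positive constant after time $m$. Since the total volume is finite, Liouville's formula shows that they form a null set. A countable union gives the first claim.

In the undirected case, (1) is an analytic gradient flow on a compact manifold, so every trajectory converges [11]. Consider an equilibrium with all links shorter than $\theta_u$. If some link has positive length, then (6) is negative. Otherwise (5) is positive. In both cases $J$ has a positive eigenvalue. The initial states converging to such equilibria form a null set, by the center-stable manifold theorem applied to the time-one map [10]. $\square$

## 5 Design of Graph

We first construct weighted graphs, allowing several agents to share a position. The weights and the coincidences are removed afterwards.

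**Definition 5.1.** An equilibrium $\mathbf\Gamma$ of the weighted system (1) is *regular* if:

- (R1) $J$ is Hurwitz on the quotient by rotations;
- (R2) for every $i$, the matrix $D_i=\sum_jw_{ij}D_{ij}$ is positive definite, and the vectors $f(\Gamma_i,\Gamma_j)$, $j\in\mathcal N_i$, span $T_{\Gamma_i}$;
- (R3) in the undirected case, the graph is rigid at $\mathbf\Gamma$.

### 5.1 Undirected Graphs

The faces of a regular tetrahedron, octahedron or icosahedron cover the sphere, so their total area is unchanged when the vertices move slightly. Area arguments of this kind are classical in the study of spherical packings [8]. To reach every side length, we allow multiple coverings with real multiplicities.

A *closed system* is a finite family of triangles $T=(i,j,k)$ with $\det(\Gamma_i,\Gamma_j,\Gamma_k)>0$ and multiplicities $m_T>0$, such that every directed side has the same total multiplicity as its reverse. Write $\mathcal A^T$ for the area of $T$, as a function of its three side lengths.

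The sum $\sum_Tm_T\mathcal A^T$ is constant near $\mathbf\Gamma$. Indeed, the derivative of $\mathcal A^T$ is the sum of the outward fluxes through its sides. The flux through a directed side depends only on the motion of its endpoints and changes sign under reversal, so all fluxes cancel.

Take the sides of the triangles as links, and give a link $\ell$ the weight
$$w_\ell=\frac1{F(\theta_\ell)}\sum_{T\ni\ell}m_T\frac{\partial\mathcal A^T}{\partial\theta_\ell}.\tag{7}$$

**Lemma 5.2.** *Let $0<\theta<2\pi/3$ and $a(\theta)>1+2\cos\theta$. There is $\varepsilon_0>0$ such that, for every closed system with all side lengths within $\varepsilon_0$ of $\theta$, the weights (7) are positive and $\mathbf\Gamma$ is an equilibrium. Moreover $Q(v)\ge0$, with equality exactly for flexes.*

*Proof.* Put $c_k=\cos\theta_k$ and $\Delta=1-c_1^2-c_2^2-c_3^2+2c_1c_2c_3$. Euler's formula [7] states that
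$$\tan(\mathcal A/2)=\frac{\sqrt\Delta}{1+c_1+c_2+c_3}.$$
Differentiating, and using $\Delta+(1+c_1+c_2+c_3)^2=2\prod_k(1+c_k)$, gives
$$\mathcal A_1:=\frac{\partial\mathcal A}{\partial\theta_1}=\tan\frac{\theta_1}2\cdot\frac{1+c_1-c_2-c_3}{\sqrt\Delta}.$$
At the equilateral triangle, $\Delta=(1-c)^2(1+2c)$ and $\mathcal A_1>0$. Logarithmic differentiation there yields
$$\frac{s\mathcal A_{11}}{\mathcal A_1}=-c-\frac{c(1+c)}{1+2c},\qquad \frac{s\mathcal A_{12}}{\mathcal A_1}=1+c-\frac{c(1+c)}{1+2c}.$$
Define
$$H=\operatorname{diag}\big(\mathcal A_k\,a(\theta_k)/\sin\theta_k\big)+\nabla^2\mathcal A .$$
At the equilateral triangle,
$$H=\frac{\mathcal A_1}{s}\left[(a-1-2c)\mathbf I_3+\frac{(1+c)^2}{1+2c}\mathbf 1\mathbf 1^T\right],$$
which is positive definite. Choose $\varepsilon_0$ so that all $\mathcal A_k$ remain positive and $H$ remains positive definite.

Now move the agents along any smooth curve with initial velocity $v$. Let $\theta_T\in\mathbb R^3$ be the side lengths of $T$. Differentiating the total area once gives $\sum_\ell w_\ell F(\theta_\ell)\dot\theta_\ell=0$ at the initial time. Thus $\dot V=0$, and $\mathbf\Gamma$ is an equilibrium. Differentiating it twice gives
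$$\sum_\ell w_\ell F(\theta_\ell)\ddot\theta_\ell=-\sum_Tm_T\,\big\langle\dot\theta_T,\nabla^2\mathcal A^T\dot\theta_T\big\rangle .$$
Therefore
$$Q(v)=\ddot V=\sum_\ell w_\ell F(\theta_\ell)\left[\frac{a(\theta_\ell)}{\sin\theta_\ell}\dot\theta_\ell^2-\ddot\theta_\ell\right]=\sum_Tm_T\,\big\langle\dot\theta_T,H_T\dot\theta_T\big\rangle .$$
This is nonnegative, and vanishes exactly when every $\dot\theta_\ell$ does. $\square$

In the language of prestress stability [4], the area supplies both an equilibrium stress and the stiffness needed to stabilize it.

**Proposition 5.3.** *Let $\theta$ and $\varepsilon$ be as in Theorem 3.3(b). Some weighted undirected graph has a regular equilibrium with all link lengths within $\varepsilon$ of $\theta$.*

*Proof.* Place the agents on a $\delta$-rich set $X$, with $\delta$ small. Draw a positively oriented triangle with two sides of length $\theta$ and a third side of length uniform in $(\theta-4\delta,\theta+4\delta)$. Apply a uniform random rotation, and move each vertex to its nearest point of $X$.

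For small $\delta$, the result is positively oriented and its sides are within $6\delta<\min(\varepsilon,\varepsilon_0)$ of $\theta$. Let $m_T$ be the probability of obtaining $T$, and keep the triangles with $m_T>0$. A half-turn exchanges the endpoints of any segment, so each directed side of the random triangle has the same law as its reverse. The system is therefore closed.

Every pair in $X$ with $|\theta_{xy}-\theta|<4\delta$ occurs as a side with positive probability. Lemma 2.1 gives (R3), and Lemma 5.2 then gives (R1).

A nonzero velocity supported on one agent is not a rotation, so $D_i$ is positive definite. Every agent is a vertex of a triangle, which gives the rest of (R2). $\square$

### 5.2 Directed Graphs

Between $\theta_d$ and $\theta_u$, an agent surrounded by fixed neighbors can be stable, although no undirected network is. We use such agents as one-way relays. To first order, the relays pass on a common rotation of a base configuration and suppress its deformations.

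Let $\theta$ be as in Theorem 3.3(c). Since the condition is open, we may assume that $\theta/\pi$ is rational. Choose $\delta$ so small that $I=(\theta-4\delta,\theta+4\delta)\subset(0,\pi)$ and $a>\cos$ on $I$. Together with (2), this gives $a>0$ on $I$.

A *stencil* at $y\in\mathcal S^2$ is a finite family of points $z_k$ and weights $w_k>0$ such that:

- $\theta_{yz_k}\in I$ for all $k$;
- $\sum_kw_kf(y,z_k)=0$, and the vectors $f(y,z_k)$ span $T_y$;
- $D=\sum_kw_kD_{yz_k}$ is positive definite.

A *tripod* consists of three points at distance $\theta$ from $y$, in directions $120^\circ$ apart, with unit weights. By (3) it is a stencil, with
$$D=d\,\mathbf I,\qquad d=\tfrac32h(\theta)\big(a(\theta)-\cos\theta\big)>0 .$$
Let $X$ be $\delta$-rich. If $\delta$ is small, every $y$ has a stencil with points in $X$: move the points of a tripod into $X$ and adjust the three weights slightly.

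Place a *base agent* at every point of $X$, and let $E=\prod_{x\in X}T_x$. A *signal* at $y$ is a linear map $\sigma:E\to T_y$. Let $(\mathcal R_y)_{y\in\mathcal S^2}$ be the smallest family of convex sets of signals such that:

- (i) for $x\in X$, the signal $v\mapsto v_x$ lies in $\mathcal R_x$;
- (ii) for each stencil at $y$ and all $\sigma_k\in\mathcal R_{z_k}$, the signal $D^{-1}\sum_kw_kB_{yz_k}\sigma_k$ lies in $\mathcal R_y$.

Every $\mathcal R_y$ is nonempty. By (3), rule (ii) gives the linearized steady displacement of a *relay agent* at $y$ whose neighbors have displacements $\sigma_k(v)$. An agent receives a convex combination of signals at $z_k$ by splitting the weight $w_k$ among several agents at $z_k$. Each signal in $\mathcal R_y$ arises from finitely many of these operations, so it can be supplied by a finite acyclic network of relays.

Call a signal at $y$ *exact* if it maps the rotation $(\zeta\times x)_{x\in X}$ to $\zeta\times y$, for all $\zeta$. A rotated stencil is still balanced, so
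$$D(\zeta\times y)=\sum_kw_kB_{yz_k}(\zeta\times z_k).\tag{8}$$
Hence every signal in $\mathcal R_y$ is exact. This turns out to be the only restriction.

**Lemma 5.4.** *For every $y$, the set $\mathcal R_y$ consists of all exact signals at $y$.*

*Proof.* See Appendix A.1. $\square$

**Proposition 5.5.** *Let $\theta$ and $\varepsilon$ be as in Theorem 3.3(c). Some weighted directed graph has a regular equilibrium with all link lengths within $\varepsilon$ of $\theta$.*

*Proof.* Take $I$ inside the prescribed interval. Choose a linear map $\zeta:E\to\mathbb R^3$ that sends each rotation to its angular velocity. By Lemma 5.4, the signal $v\mapsto\zeta(v)\times z$ is available at every $z$.

Let each base agent sense these signals through a tripod, with its weights multiplied by a small $\eta>0$. Only finitely many relays are needed. Every agent uses a stencil, so the configuration is an equilibrium and (R2) holds.

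Let $u$ be the displacement of the relays, let $\Sigma v$ be the vector of their signals, and put $\tilde u=u-\Sigma v$. The linearized relay dynamics is $\dot u=K\tilde u$. The matrix $K$ is block triangular with negative definite diagonal blocks, so it is Hurwitz.

Put $\tilde v_x=v_x-\zeta(v)\times x$. By (8), the base agents satisfy
$$\dot v=\eta(-d\,\tilde v+L\tilde u)$$
for a matrix $L$. None of $K$, $L$ and $\Sigma$ depends on $\eta$. The variables $\tilde v\in\ker\zeta$ and $\tilde u$ are coordinates on the quotient by rotations, and
$$\dot{\tilde v}=-\eta d\,\tilde v+O(\eta\|\tilde u\|),\qquad \dot{\tilde u}=K\tilde u+O\big(\eta\|\tilde v\|+\eta\|\tilde u\|\big).$$
Take $P\succ0$ with $K^TP+PK=-\mathbf I$. The derivative of $\|\tilde v\|^2+\tilde u^TP\tilde u$ is at most
$$-2\eta d\|\tilde v\|^2-(1-C\eta)\|\tilde u\|^2+C\eta\|\tilde v\|\|\tilde u\|$$
for a constant $C$. This is negative definite for small $\eta$, which proves (R1). $\square$

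### 5.3 Removal of Weights

**Proposition 5.6.** *Suppose a weighted graph has a regular equilibrium with all link lengths in an open interval. Then some unweighted graph stabilizes a formation, with pairwise distinct agents, whose link lengths lie in the same interval. If the weighted graph is undirected, so is the new one.*

*Proof.* See Appendix A.2. $\square$

Propositions 5.3, 5.5 and 5.6 prove parts (b) and (c) of Theorem 3.3.

## 6 Range of Platonic Formations

A segment of length $\theta\in(0,2\pi/3)$ is a side of exactly two equilateral triangles, one on each side of it. Consider a finite family of equilateral triangles of side $\theta$ that contains both triangles on each of its sides. It is a closed system with unit multiplicities, and all weights (7) are equal. Lemma 5.2 then applies directly to the unweighted graph. If any two triangles are joined by a chain of triangles with common sides, this graph is also rigid. Together with Theorem 3.3(a), this gives an exact test.

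**Proposition 6.1.** *The skeleton of the regular tetrahedron, octahedron or icosahedron stabilizes that solid if and only if $a(\theta)>1+2\cos\theta$ at its edge length.*

For $h=\exp(\beta\cos\theta)$, the three conditions are $\beta>0$, $\beta>1$ and $\beta>(5+3\sqrt5)/4$. We now allow arbitrary undirected graphs.

**Theorem 6.2.** *Let $h=\exp(2\cos\theta)$. Among undirected graphs on the vertices of a Platonic solid that stabilize it, the minimal range is as follows.*

| Solid | Cosines between distinct vertices | Minimal range |
|---|---|---|
| Tetrahedron | $-1/3$ | $\arccos(-1/3)\approx109.47^\circ$ |
| Octahedron | $0,\ -1$ | $90^\circ$ |
| Icosahedron | $\pm1/\sqrt5,\ -1$ | $\arccos(-1/\sqrt5)\approx116.57^\circ$ |
| Cube | $\pm1/3,\ -1$ | $180^\circ$ |
| Dodecahedron | $\pm\sqrt5/3,\ \pm1/3,\ -1$ | $\arccos(-1/3)\approx109.47^\circ$ |

*Proof.* By Theorem 3.3(a), some link has cosine less than $(\sqrt{17}-3)/4<1/3$. This gives every lower bound except that of the cube. Proposition 6.1 gives the upper bounds for the tetrahedron and the octahedron.

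*Icosahedron.* Join the pairs with cosine $-1/\sqrt5>-1/2$. This is the skeleton of the great icosahedron [5]. It is connected, and the neighbors of each vertex form a pentagram. So every link lies in two equilateral triangles, and all triangles are joined through common sides. Lemma 5.2 gives stability.

*Dodecahedron.* Join the pairs with cosine $-1/3$. These are the edges of the ten inscribed regular tetrahedra, whose faces form a closed system as above. It remains to prove rigidity.

The tetrahedra can be written as $\pm T_1,\dots,\pm T_5$, where the $T_k$ partition the vertices and $T_k\cup(-T_k)$ are the five inscribed cubes [5]. Cubes $k$ and $m$ share one axis $L_{km}$, and $T_k$ meets $-T_m$ on it.

Take cube 5 to be $(\pm1,\pm1,\pm1)/\sqrt3$. The six axes $L_{km}$ with $k,m\le4$ are spanned by the cyclic shifts of $(0,\varphi^{-1},\pm\varphi)$, where $\varphi$ is the golden ratio. Two of them in the same coordinate plane have cosine $\pm\sqrt5/3$, so they do not belong to a common cube. Hence
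$$L_{12}+L_{34},\qquad L_{13}+L_{24},\qquad L_{14}+L_{23}$$
are the three coordinate planes. Three axes taken one from each plane are independent, since their determinant is $\pm\varphi^3\pm\varphi^{-3}$.

A flex has angular velocities $\alpha_k$ on $T_k$ and $\alpha_k'$ on $-T_k$, with $\alpha_k-\alpha_m'\in L_{km}$. So $\gamma_k=\alpha_k-\alpha_k'$ satisfies $\gamma_k+\gamma_m\in L_{km}$. The sum $\gamma_1+\dots+\gamma_4$ lies in all three coordinate planes, and is zero. Then $\gamma_1+\gamma_2\in L_{12}\cap L_{34}=\{0\}$. By symmetry every pairwise sum vanishes, so all $\gamma_k=0$.

Now $\alpha_k-\alpha_m\in L_{km}$. Independence of $L_{12},L_{23},L_{13}$ gives $\alpha_1=\alpha_2=\alpha_3$. By symmetry all $\alpha_k$ agree, so the flex is a rotation.

*Cube, upper bound.* Take the two inscribed tetrahedra and the four antipodal links. Each tetrahedron is in equilibrium and contributes to $Q$ a nonnegative form that vanishes only on its own rotations. An antipodal link exerts no force and contributes $h(\pi)\|v_i+v_j\|^2$. All contributions vanish only when the two rotations agree.

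*Cube, lower bound.* Suppose a stabilizing graph has no antipodal link. At a vertex, the three cube edges have directions $120^\circ$ apart, and so do the three face diagonals. A subset of three such unit vectors has a sum of norm one, unless it is empty or complete. The two kinds of links exert forces of different magnitudes. At equilibrium, each vertex therefore uses all or none of its cube edges.

Some cube edge is used, since otherwise the two tetrahedra could rotate independently. Hence all twelve are used. Rotate the top face through an angle $\phi$ about its axis. The four vertical edges have cosine $-\frac13+\frac23\cos\phi$. At most eight other links change, and they have cosines $-\frac13\pm\frac23\sin\phi$. At $\phi=0$,
$$\frac{d^2V}{d\phi^2}\le-\frac83e^{2/3}+\frac{64}9e^{-2/3}=\frac83e^{-2/3}\Big(\frac83-e^{4/3}\Big)<0,$$
which contradicts stability. $\square$

## 7 Conclusion and Future Work

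For positive nonincreasing gains, the smallest range at which the intrinsic protocol can exponentially stabilize some formation has been determined for both undirected and directed graphs. Below these values no choice of topology or number of agents helps, and the gain itself must be made steeper. It remains open how many agents are needed to come within $\varepsilon$ of the bounds, and what range is needed for almost global convergence.

## A Proofs

### A.1 Proof of Lemma 5.4

Here $a,c,h$ denote their values at $\theta$. Each $B_{yz}$ with $\theta_{yz}=\theta$ is invertible, since $a>0$. Two steps of length $\theta$ can span any distance up to $\min(2\theta,2\pi-2\theta)$. So any two points of the sphere are joined by a bounded number of such steps. Put $\mathcal K_y=\mathcal R_y-\mathcal R_y$.

**Step 1: structure of the available directions.** Let $\mathcal C_y$ denote either the span of $\mathcal K_y$, for all $y$, or the recession cone of the closure $\overline{\mathcal R}_y$, for all $y$. In both cases $\mathcal C_y$ is a closed convex cone. Rule (ii) gives
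$$D^{-1}B_{yz}\,\mathcal C_z\subset\mathcal C_y\tag{9}$$
for every stencil at $y$ that contains $z$.

Let $\mathcal L$ be the set of linear maps $L$ of $T_y$ with $L\mathcal C_y\subset\mathcal C_y$. It is a closed convex cone, and is closed under products. Applying (9) to tripods at $z$ and at $y$ shows that $\mathcal L$ contains
$$B_{yz}B_{zy}=h^2\operatorname{diag}(a^2,1)$$
in every link frame at $y$.

If $a=1$, use instead at $y$ a tripod together with two opposite points at distance $\theta$ of small weight $\eta$. Then (9) shows that $\mathcal L$ contains the inverse of $d\,\mathbf I+2\eta h\operatorname{diag}(1,-c)$. In either case, $\mathcal L$ contains a non-scalar positive definite matrix and all its rotated copies.

Normalized powers of these matrices converge to $uu^T$, for every unit $u\in T_y$. Any unit vectors $u,u'$ are joined by a chain of unit vectors with acute consecutive angles. The product of the corresponding projections is a positive multiple of $uu'^T$. Taking sums, $\mathcal L$ contains every linear map of $T_y$.

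It follows that $\mathcal C_y=T_y\otimes W_y$ for a subspace $W_y$ of the dual space $E^*$. By (9) and the invertibility of $B_{yz}$, this subspace does not depend on $y$. Write $W$ for the subspace obtained from the spans, and $W'\subset W$ for the one obtained from the recession cones.

**Step 2: amplification.** Fix $\phi\in W$, and let
$$r(y)=\sup\{r:\ u\otimes\phi\in\mathcal K_y\text{ whenever }u\in T_y,\ \|u\|\le r\}.$$
The set $\mathcal K_y$ is convex and symmetric, and spans $T_y\otimes W$. Hence $r(y)>0$. For a tripod at $y$,
$$\mathcal K_y\supset d^{-1}\sum_{k=1}^3B_{yz_k}\mathcal K_{z_k}.\tag{10}$$
In particular, $r(y)$ is at least a fixed positive multiple of $r(z)$ whenever $\theta_{yz}=\theta$. The bound on the number of steps gives $r_*=\inf_yr(y)>0$.

Take $u\in T_y$ with $\|u\|<r_*$. If $u$ has coordinates $(p,q)$ in the frame of the $k$-th link, let $u_k\in T_{z_k}$ have coordinates $(p,-q)$. Then $u_k\otimes\phi\in\mathcal K_{z_k}$. Moreover $B_{yz_k}u_k=h\operatorname{diag}(a,1)u$ in that frame. Summing over the tripod,
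$$d^{-1}\sum_kB_{yz_k}u_k=\frac{a+1}{a-c}\,u .$$
The factor exceeds one, so (10) forces $r_*=\infty$. Since $\phi$ was arbitrary, $\mathcal K_y=T_y\otimes W$.

A closed convex set whose recession cone is a subspace is the sum of that subspace and a bounded set [13, Section 8]. Thus $\mathcal K_y$ is bounded modulo $T_y\otimes W'$, and $W'=W$. So $\overline{\mathcal R}_y$ is an affine space with direction $T_y\otimes W$. A convex set has the same relative interior as its closure, so $\mathcal R_y$ is this affine space.

**Step 3: identification of $W$.** By exactness, $W$ annihilates the rotations. It remains to show that every $v\in E$ annihilated by $W$ is a rotation.

For such $v$, the value $\xi(y)=\sigma(v)$ does not depend on $\sigma\in\mathcal R_y$. This defines a tangent field on the whole sphere that agrees with $v$ on $X$. By rule (ii), every stencil satisfies
$$\sum_kw_k\big(B_{yz_k}\xi(z_k)-D_{yz_k}\xi(y)\big)=0 .\tag{11}$$
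Let $z^+$ and $z^-$ lie in opposite directions from $y$, at distances $\theta^\pm\in I$. Adding them to a tripod with weights $\eta/F(\theta^\pm)$ gives a stencil for small $\eta$. Subtract (11) for the tripod alone, and take the component along the great circle. By (3),
$$\frac{a(\theta^+)}{\sin\theta^+}\,\dot\theta^+=\frac{a(\theta^-)}{\sin\theta^-}\,\dot\theta^-,\tag{12}$$
where the dots denote rates of change under $\xi$.

Walk along any great circle in steps of length $\theta$. The walk closes up, because $\theta/\pi$ is rational. By (12), all steps have the same $\dot\theta$. The values $\dot\theta=p'-p$ telescope to zero, so each is zero. Taking $\theta^-=\theta$ in (12) now shows that $\dot\theta^+=0$ for every pair with distance in $I$. By Lemma 2.1, $v$ is a rotation. $\square$

### A.2 Proof of Proposition 5.6

We replace each agent by $n$ copies and sample a random graph. Persistence of equilibria under such sampling is a known principle [3]. To keep the copies apart, we also correct the graph so that a prescribed configuration of distinct points is balanced up to $O(1/n)$.

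Let $x=(x_1,\dots,x_M)$ be the regular equilibrium. After rescaling time, $0<w_{ij}<1$ on every link. The new agents are $(i,\alpha)$, with $1\le\alpha\le n$. For each old link $ij$, all pairs $(i,\alpha),(j,\beta)$ are *possible links*. Arrays below are indexed by possible links, and are symmetric in the undirected case. We also write $w$ for the array with entries $w_{ij}$.

For the copies of agent $i$, use orthogonal projection onto $T_{x_i}$ as a chart. Let $\bar x$ be the configuration with every copy at its original position. Constants do not depend on $n$, and $\|\cdot\|_2$ denotes the root mean square norm.

For an array $A$ and a vector $\zeta\in\mathbb R^3$, define
$$g^{A,\zeta}_{i\alpha}(\mathbf\Gamma)=\frac1n\sum_{j,\beta}A_{i\alpha,j\beta}\,f(\Gamma_{i\alpha},\Gamma_{j\beta})+\Big(\zeta+\frac1n\sum_{j,\beta}\Gamma_{j\beta}\times x_j\Big)\times\Gamma_{i\alpha}.\tag{13}$$
The second sum runs over all agents. The last term is a common rotation, so it does not affect the shape dynamics. It serves to remove the three neutral directions.

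Choose targets $y_{i\alpha}$ within $O(n^{-1/3})$ of $x_i$, with all mutual distances at least $n^{-5/6}$. They can be chosen one at a time, since the excluded caps have total area $O(n^{-2/3})$.

**Step 1: sampling.** Include each possible link independently with probability $w_{ij}$, and call the resulting array $A^0$. With probability tending to one, every $n\times n$ block has the following property:

(P) Its row sums are $w_{ij}n+o(n)$ uniformly, and its difference from $w_{ij}\mathbf 1\mathbf 1^T$ has spectral norm $o(n)$.

The first claim follows from Hoeffding's inequality. The second follows from $\mathbb E\operatorname{tr}\big((ZZ^T)^2\big)=O(n^3)$ for the centered block $Z$. Fix such an $A^0$. Then $g^{A^0,0}(y)$ and $g^{w,0}(y)$ have maximum norm at most some $r_n>0$, with $r_n\to0$.

**Step 2: exact balance with fractional weights.** The map
$$(z,\zeta)\mapsto\Big(\sum_jz_{ij}f(x_i,x_j)+\zeta\times x_i\Big)_i\tag{14}$$
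is onto $\prod_iT_{x_i}$, where $z$ ranges over real arrays on the old links. In the directed case this follows from (R2). In the undirected case, a vector orthogonal to the image is a flex orthogonal to all rotations, and is zero by (R3).

Consider the corresponding map for the copies,
$$\Lambda_{\mathbf\Gamma}(Z,\zeta)=\Big(\frac1n\sum_{j,\beta}Z_{i\alpha,j\beta}f(\Gamma_{i\alpha},\Gamma_{j\beta})+\zeta\times\Gamma_{i\alpha}\Big)_{i,\alpha}.$$
We construct a right inverse of $\Lambda_{\bar x}$ that is bounded in the maximum norms. Split a given vector as $b_{i\alpha}=\bar b_i+b'_{i\alpha}$, where $b'$ has mean zero in $\alpha$. Obtain $\bar b$ from some $(z,\zeta)$ by (14). By (R2), write
$$b'_{i\alpha}=\sum_j\lambda_{ij}(\alpha)f(x_i,x_j),$$
where $\lambda_{ij}(\alpha)$ is a fixed linear function of $b'_{i\alpha}$. Each $\lambda_{ij}$ has mean zero. Set $Z_{i\alpha,j\beta}=z_{ij}+\lambda_{ij}(\alpha)$, and add $\lambda_{ji}(\beta)$ in the undirected case. This gives the right inverse. Since $\|\Lambda_y-\Lambda_{\bar x}\|\to0$, the map $\Lambda_y$ also has a uniformly bounded right inverse.

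Put $A^1=(1-\sqrt{r_n})A^0+\sqrt{r_n}\,w$. Its entries are at distance at least a constant times $\sqrt{r_n}$ from $0$ and $1$, and $\|g^{A^1,0}(y)\|_\infty\le r_n$. A correction of size $O(r_n)$ therefore gives an array $A^2$ with entries in $[0,1]$ and a vector $\zeta=o(1)$ such that
$$g^{A^2,\zeta}(y)=0,\qquad \|A^2-A^0\|_{\max}=o(1).$$

**Step 3: rounding.** We use the Beck–Fiala argument [1]. If every column of a real matrix $L$ has $\ell^1$-norm at most $b$, then any $u\in[0,1]^m$ can be rounded to $u'\in\{0,1\}^m$ with $\|L(u-u')\|_\infty\le b$.

To see this, call a row active if its $\ell^1$-norm on the still fractional variables exceeds $b$. There are fewer active rows than fractional variables. Move those variables in the kernel of the active rows until one becomes integral, and repeat. Once a row is inactive, its value changes by at most $b$ in total.

Apply this to $A^2$, with three rows for each agent. Two are the coordinates of $n\,g^{A,\zeta}_{i\alpha}(y)$. The third is $\sum_\ell|A_\ell-A^0_\ell|$, summed over the possible links incident with that agent. All three are affine in $A$ on the unit cube. Each variable occurs in at most six rows, with bounded coefficients.

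We obtain a zero-one array $A$ for which $g=g^{A,\zeta}$ satisfies
$$\|g(y)\|_\infty=O(1/n).\tag{15}$$
This array differs from $A^0$ in $o(n)$ entries of each row and column. The difference has spectral norm $o(n)$, so $A$ still satisfies (P).

**Step 4: a nearby stable equilibrium.** By (3), the Jacobian $J_n$ of $g^{w,0}$ at $\bar x$ is
$$(J_nv)_{i\alpha}=-D_iv_{i\alpha}+\sum_jw_{ij}B_{ij}\bar v_j+\Big(\sum_j\bar v_j\times x_j\Big)\times x_i,$$
where $\bar v_j$ is the mean of $v_{j\beta}$ over $\beta$.

On vectors with zero means, $J_n$ acts by the blocks $-D_i$, which are negative definite. On vectors constant in $\alpha$, it acts by a fixed matrix. That matrix agrees with $J$ on the quotient by rotations, and acts on angular velocities by $-\sum_j(\mathbf I-x_jx_j^T)\prec0$. It is therefore Hurwitz by (R1). The two subspaces are orthogonal and invariant, so
$$\|\exp(tJ_n)\|_2\le C\exp(-t/C),\qquad t\ge0,$$
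uniformly in $n$.

By (P), $\|Dg(\bar x)-J_n\|_2=o(1)$. Moreover, moving every agent by at most $r$ changes the diagonal blocks of $Dg$ by $O(r)$ and the other blocks by $O(r/n)$. Thus $Dg$ changes by $O(r)$ in both the $2$ and $\infty$ operator norms. By Gronwall's inequality, at every point within $o(1)$ of $\bar x$ the matrix $Dg$ is Hurwitz, and its inverse is uniformly bounded in $\|\cdot\|_2$.

The inverse is also bounded in $\|\cdot\|_\infty$. Indeed, the diagonal blocks of $Dg$ are $-D_i+o(1)$, and the others are $O(1/n)$. So $Dg\,v=b$ implies
$$\|v\|_\infty\le C(\|b\|_\infty+\|v\|_2)\le C'\|b\|_\infty .$$

By these estimates and (15), the map $\mathbf\Gamma\mapsto\mathbf\Gamma-Dg(y)^{-1}g(\mathbf\Gamma)$ is a contraction of a maximum-norm ball of radius $O(1/n)$ about $y$. Its fixed point $\mathbf\Gamma^*$ is a zero of $g$ with Hurwitz Jacobian. Since $1/n=o(n^{-5/6})$, the points of $\mathbf\Gamma^*$ are distinct for large $n$. Its link lengths tend to those of $x$, so they lie in the given interval.

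Finally, by (13), the field $ng$ and the system (1) for the unweighted graph $A$ induce the same field on shape space. The shape of $\mathbf\Gamma^*$ is an equilibrium of that field. Its linearization is a quotient of $n\,Dg(\mathbf\Gamma^*)$, and is therefore Hurwitz. $\square$
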